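\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\er}{\mathrm{er}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\erec}{\epsilon_{\mathrm{rec}}}
\newcommand{\edis}{\epsilon_{\mathrm{dis}}}
\newcommand{\Hu}{H^{\uparrow}}
\newcommand{\Hd}{H^{\downarrow}}
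\newcommand{\Ab}{\bar{A}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\allowdisplaybreaks[2]

\begin{document}

\title{Deconstruction and conditional erasure\\ with little or no ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berta \emph{et al} showed that deconstruction and conditional erasure of a
state $\rho^{ABR}$ both cost $I(A;R|B)$ bits of noise per copy when an ancilla
is free, and asked whether deconstruction needs the ancilla. Sharma later
claimed that neither task does. We determine the optimal rates of both tasks
for every finite-dimensional state and every ancilla rate, zero included. The
two rates can differ, and both can exceed $I(A;R|B)$. The deconstruction rate
involves the Koashi--Imoto decomposition of $\rho^{BR}$. Above the optimal
rate the error vanishes exponentially, and below it the sum of the two
trace-distance errors approaches its trivial value $1$ exponentially. Where
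Sharma's construction applies, we at least double its error exponent.
\end{abstract}

Berta \emph{et al} \cite{bbmw-prl,bbmw-pra} ask how many random unitaries on
$A^nB^n$ and an ancilla are needed to make $A^n$ recoverable from $B^n$
(deconstruction), or independent of $B^nR^n$ (conditional erasure), while
leaving the state of $B^nR^n$ almost unchanged. The optimal rate is $I(A;R|B)$
in both cases. Two statements have been made about the role of the ancilla.
\begin{itemize}
\item According to the conclusion of \cite{bbmw-prl}, a maximally mixed
ancilla of rate $\max\{-H(A|B),0\}$ is optimal for conditional erasure at the
rate $I(A;R|B)$. Whether deconstruction needs an ancilla at all is left open
there.
\item Theorem 2 of Sharma \cite{sharma} asserts that, for every state, both
tasks can be done with no ancilla, at rates approaching $I(A;R|B)$ and with
exponentially small error.
\end{itemize}
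The second statement is too strong, as the first already suggests. Its proof
uses a system $F$ with $\log|F|\approx nH(A|B)$, and there is no such system
when $H(A|B)<0$. For instance, if $AB$ is a Bell pair and $R$ is trivial, then
$I(A;R|B)=0$. But erasure must produce about $n$ bits of entropy from a pure
state, and $M$ unitaries produce at most $\log M$.

This example says nothing about deconstruction, for which it is trivial. We
show that the deconstruction rate is decided by the amount of randomness in
$B$ that is irrelevant to $R$. This randomness can take the place of the
ancilla, and nothing else can. It follows that the ancilla is sometimes
necessary, which answers the question of \cite{bbmw-prl}. We also obtain an
exponential strong converse for both tasks, and an error bound stronger than
that of \cite{sharma}.

To first order, our formula for conditional erasure is what one expects from
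its equivalence with state redistribution \cite{bbmw-pra,devetak-yard}, and we
do not regard that part as new. The Koashi--Imoto decomposition \cite{ki,hjpw}
has appeared before in the cost of Markovianization, where the unitaries act
on $A^n$ alone \cite{wsm}. It also governs the blind compression of mixed
states. Khanian and Winter \cite{khanian-winter} treat that problem with a
general reference system, and Kuroiwa \cite{kuroiwa} proves an exponential
strong converse for blind compression. Our Lemma \ref{lem:test} is related in
spirit to these converses, but we prove it directly.

All systems are finite dimensional and $\log$ is to the base $2$. We write
$U\cdot X$ for $UXU^\dag$, $\pi^F$ for the maximally mixed state on $F$,
$\Psi^{ABRE}$ for a purification of $\rho^{ABR}$, and $\rho_n$ for
$\rho^{\otimes n}$, so that $\rho_n^{BR}=(\rho^{BR})^{\otimes n}$. Identity
operators and maps are often omitted, inverses are taken on supports, and
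unlabelled entropies refer to $\Psi$. A quantity is \emph{exponentially small}
if it is at most $2^{-cn}$ for all large $n$, where $c>0$ depends only on
$\rho$ and on the fixed parameters.

For positive $X^{AS}$ and $\sigma^S$, with $\supp X\subseteq A\otimes\supp\sigma$
if $\alpha>1$, put
\[
f_\alpha(X|\sigma)\equiv
\tr\Big(\sigma^{\frac{1-\alpha}{2\alpha}}X\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha .
\]
The sandwiched R\'enyi conditional entropies are
\[
\Hd_\alpha(A|S)_\rho\equiv\frac{\log f_\alpha(\rho^{AS}|\rho^S)}{1-\alpha},
\qquad
\Hu_\alpha(A|S)_\rho\equiv\sup_{\sigma}\frac{\log f_\alpha(\rho^{AS}|\sigma^S)}{1-\alpha},
\]
where the supremum is over states and $\alpha\ge 1/2$. We use the following
standard facts \cite{tomamichel-book}. Both entropies are additive on tensor
products and tend to $H(A|S)$ as $\alpha\to1$. For $\alpha>1$, $f_\alpha$ does
not increase when a completely positive and trace preserving (cptp) map is
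applied to both $X$ and $\eye\otimes\sigma$. For a pure state on $AS$ and
$1/\beta+1/\gamma=2$, $\Hu_\beta(A|S)=-H_\gamma(A)$, where $H_\gamma$ is the
R\'enyi entropy.

The Koashi--Imoto theorem \cite{ki,hjpw}, as stated in
\cite[Theorem 1]{khanian-winter}, gives an essentially unique decomposition
\begin{equation}
\label{eq:ki}
\supp\rho^B=\bigoplus_j N_j\otimes Q_j,\qquad
\rho^{BR}=\bigoplus_j p_j\,\omega_j^{N_j}\otimes\rho_j^{Q_jR},
\end{equation}
with the following property. If a cptp map on $B$ leaves $\rho^{BR}$
invariant, then each of its Kraus operators acts on $\supp\rho^B$ as
$\bigoplus_jK_j^{N_j}\otimes\eye^{Q_j}$ for some operators $K_j$. The $N_j$
form the redundant part of $B$, and its entropy is
\[
H(N|C)\equiv\sum_jp_jH(\omega_j).
\]

\begin{definition}[Protocols with a bounded ancilla]
Let $r,a\ge0$. An $(n,r,a)$ protocol consists of an ancilla $A'$ with
$|A'|\le2^{na}$ in an arbitrary state $\theta$, $M\le2^{nr}$ unitaries $U_i$ on
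$\Ab B^n$, where $\Ab\equiv A^nA'$, and a cptp map $\cR^{B^n\to\Ab B^n}$. Its
output is
\[
\Upsilon^{\Ab B^nR^n}\equiv\frac1M\sum_{i=1}^MU_i\cdot(\rho_n\otimes\theta),
\]
and its recovery error and disturbance are
\[
\erec\equiv\tfrac12\big\|\Upsilon-\cR(\Upsilon^{B^nR^n})\big\|_1,\qquad
\edis\equiv\tfrac12\big\|\Upsilon^{B^nR^n}-\rho_n^{BR}\big\|_1 .
\]
The {\bf deconstruction error} $\varepsilon^\dec_n(r,a)$ is the infimum of
$\erec+\edis$ over all $(n,r,a)$ protocols. The {\bf conditional erasure
error} $\varepsilon^\er_n(r,a)$ is the infimum over those with
$\cR(X)=\tau^{\Ab}\otimes X$ for some state $\tau$.
\end{definition}

The model of \cite{sharma} is $a=0$. (The supremum over recovery maps written
there should be an infimum, which is how its proof uses it.) Doing nothing
gives $\edis=0$, so $\varepsilon_n^\dec\le\varepsilon_n^\er\le1$.

\begin{theorem}[Berta \emph{et al} \cite{bbmw-prl}]
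If the size of the ancilla is unrestricted, then for either task the infimum
of the rates $r$ at which the error can vanish is $I(A;R|B)$.
\end{theorem}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For any state $\rho^{ABR}$ and any $a\ge0$, let
\begin{align}
r_\er(a)&\equiv\max\big\{I(A;R|B),\;-H(A|BR)-a\big\},\\
r_\dec(a)&\equiv\max\big\{I(A;R|B),\;-H(A|BR)-H(N|C)-a\big\}.
\end{align}
For $*\in\{\er,\dec\}$, if $r>r_*(a)$ then $\varepsilon_n^*(r,a)$ is
exponentially small, and if $0\le r<r_*(a)$ then $1-\varepsilon_n^*(r,a)$ is
exponentially small.
\end{theorem}

Since $I(A;R|B)=H(A|B)-H(A|BR)$, the least ancilla rate at which
deconstruction costs $I(A;R|B)$ is
\[
\max\{-H(A|B)-H(N|C),\,0\}.
\]
For conditional erasure we also have an explicit bound at every blocklength.

\begin{theorem}
\label{thm:exp}
{\rm(i)} For any state $\rho^{ABR}$, $n\in\mathbb N$, $r,a\ge0$, $k\ge-a$ and
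$\alpha,\beta\in(1,2]$,
\begin{equation}
\label{eq:exp}
\varepsilon_n^\er(r,a)\le
5\cdot2^{-n\frac{\alpha-1}{2}[k+\Hd_\alpha(A|RE)]}
+6\cdot2^{-n\frac{\beta-1}{\beta}[r-k+\Hu_\beta(A|BR)]}.
\end{equation}
{\rm(ii)} Suppose that $\rho^{ABR}$ is pure, that $H(A|B)<0$, and that the
nonzero eigenvalues of $\rho^A$ are not all equal. Then $r_\er(0)=H(A)$, and
there is $r_1>H(A)$ such that \eqref{eq:exp} gives the exact exponent for
$H(A)<r<r_1$, namely
\begin{equation}
\label{eq:exact}
\lim_{n\to\infty}-\frac1n\log\varepsilon_n^\er(r,0)
=\max_{2/3\le\gamma\le1}\frac{1-\gamma}{\gamma}\big[r-H_\gamma(A)\big].
\end{equation}
\end{theorem}

All our protocols come from one lemma. It keeps the two steps of
\cite{sharma}, a random projection made unitary by Uhlmann's theorem and a
randomization of its range, but it draws an independent projection for each
$U_i$. The interpolation argument is that of Dupuis \cite{dupuis}; see also
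\cite{cdg}. The exponent in the Uhlmann step is the one obtained for state
merging by Berta, Cheng and Yao \cite{bcy}.

\begin{lemma}
\label{lem:oneshot}
Let $\rho^{ABR}$ be a state, $F\subseteq A$ a nonzero subspace,
$M\in\mathbb N$ and $\alpha,\beta\in(1,2]$. Let $\tilde\rho^{ABR}\ge0$ and
$\sigma^{BR}\ge0$ satisfy $\tr\sigma\le1$ and
$\supp\tilde\rho\subseteq A\otimes\supp\sigma$. Then there are unitaries
$U_1,\dots,U_M$ on $AB$ such that
\begin{multline}
\label{eq:oneshot}
\frac12\Big\|\frac1M\sum_iU_i\cdot\rho-\pi^F\otimes\rho^{BR}\Big\|_1
\le\sqrt{2|F|^{1-\alpha}f_\alpha(\Psi^{ARE}|\Psi^{RE})}\\
+\Big(\frac{|F|}{M}\Big)^{\frac{\beta-1}{\beta}}f_\beta(\tilde\rho|\sigma)^{\frac1\beta}
+\|\rho-\tilde\rho\|_1 .
\end{multline}
The first term may be omitted if $F=A$.
\end{lemma}

\begin{proof}
We may assume $d\equiv|A|\ge2$. Let $\Pi_F$ project onto $F$, let
$G\equiv\sqrt{d/|F|}\,\Pi_FU$ with $U$ a Haar random unitary on $A$, and let
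$G_1,\dots,G_M$ be independent copies of $G$. For an operator $X$ on $A$ and
any side system, define
\[
\Theta_1(X)\equiv\tr_A(G\cdot X-X),\qquad
\Theta_2(X)\equiv\frac1M\sum_iG_i\cdot X-\pi^F\otimes\tr_AX .
\]
With $m_1=|F|$ and $m_2=M$, we claim that for $l=1,2$ and $1\le p\le2$,
\begin{equation}
\label{eq:interp}
\Ex\|\Theta_l(X)\|_p^p\le2^{2-p}\,m_l^{1-p}\,\|X\|_p^p .
\end{equation}
For $p=1$, $\Ex\,G^\dag G=\eye$ gives $\Ex\|Gu\|\|Gv\|\le1$ for unit vectors
$u,v$. The singular value decomposition then gives
$\Ex\|G\cdot X\|_1\le\|X\|_1$, and \eqref{eq:interp} follows.

For $p=2$, put $X_0=X-\pi^A\otimes\tr_AX$, so that $\|X_0\|_2\le\|X\|_2$. Since
$G\cdot\pi^A=\pi^F$, we have $\Theta_1(X)=\tr_A(G\cdot X_0)$, and $\Theta_2(X)$
is the average of the independent mean-zero terms $G_i\cdot X_0$. Let
$\{e_s\}$ be an orthonormal basis of the traceless operators on $A$. For any
linear map $\cT$ on the operators on $A$, Schur's lemma gives
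\[
\Ex\|\cT(U\cdot X_0)\|_2^2=\frac{\sum_s\|\cT(e_s)\|_2^2}{d^2-1}\,\|X_0\|_2^2 .
\]
For $\cT(Y)=(d/|F|)\tr\Pi_FY$ the fraction is $(d^2/|F|-d)/(d^2-1)\le1/|F|$.
For $\cT(Y)=(d/|F|)\Pi_FY\Pi_F$ it is $(d^2-d/|F|)/(d^2-1)\le1$. This proves
the case $p=2$. The other cases follow from the Riesz--Thorin theorem for
noncommutative $L_p$ spaces \cite{pisier-xu}.

Now let $t=(\beta-1)/\beta$ and $X=\sigma^{-t/2}\cdot\tilde\rho$. Then
$\Theta_2(\tilde\rho)=(\Pi_F\otimes\sigma)^{t/2}\cdot\Theta_2(X)$, and
H\"older's inequality gives
$\|\Theta_2(\tilde\rho)\|_1\le|F|^t\|\Theta_2(X)\|_\beta$. We apply
\eqref{eq:interp} to $X$ with $p=\beta$ and to $\rho-\tilde\rho$ with $p=1$,
and get
\begin{equation}
\label{eq:cover}
\tfrac12\Ex\|\Theta_2(\rho)\|_1\le
(|F|/M)^tf_\beta(\tilde\rho|\sigma)^{1/\beta}+\|\rho-\tilde\rho\|_1 .
\end{equation}
If $F=A$, the $G_i$ are unitary and we are done.

Otherwise, let $\mu=\Psi^{RE}$, $t'=(\alpha-1)/\alpha$ and
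$Y=\Theta_1(\mu^{-t'/2}\cdot\Psi^{ARE})$. The marginal of $G|\Psi\rangle$ on
$RE$ is $\mu'=\mu+\mu^{t'/2}\cdot Y$. By Uhlmann's theorem there is a unitary
$V$ on $AB$ with
\[
\|(V-G)|\Psi\rangle\|^2=\tr\mu+\tr\mu'-2\|\sqrt\mu\sqrt{\mu'}\|_1 .
\]
The fidelity is attained by a measurement in some orthonormal basis of
$\supp\mu$ \cite{fuchs-caves}. Let $\mu_x,\mu'_x$ be the diagonal entries in
this basis. For $y\ge0$ we have
$(\sqrt y-1)^2\le\min\{|y-1|,|y-1|^2\}\le|y-1|^\alpha$, so
\begin{align*}
\|(V-G)|\Psi\rangle\|^2&=\sum_x\Big(\sqrt{\mu'_x}-\sqrt{\mu_x}\Big)^2
\le\sum_x\mu_x^{1-\alpha}|\mu'_x-\mu_x|^\alpha\\
&\le\sum_x\mu_x^{1-\alpha}\big\langle x\big|\big(\mu^{t'/2}\cdot|Y|\big)\big|x\big\rangle^\alpha
\le\|Y\|_\alpha^\alpha,
\end{align*}
where the last step is the monotonicity of $f_\alpha$ under the measurement.
By \eqref{eq:interp}, the expectation of the right side is at most
$2|F|^{1-\alpha}f_\alpha(\Psi^{ARE}|\mu)$. Moreover,
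\[
\tfrac12\|V\cdot\rho-G\cdot\rho\|_1\le
\tfrac12\big(1+\|G|\Psi\rangle\|\big)\,\|(V-G)|\Psi\rangle\| ,
\]
and $\Ex\|G|\Psi\rangle\|^2=1$. By the Cauchy--Schwarz inequality, the
expectation of the right side is at most the first term of \eqref{eq:oneshot}.
Let $U_i$ be the unitary $V$ belonging to $G_i$. The triangle inequality and
\eqref{eq:cover} show that \eqref{eq:oneshot} holds for some choice of the
$G_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
(i) Take $M=\lfloor2^{nr}\rfloor$, $|A'|=D\equiv\lfloor2^{na}\rfloor$,
$\theta=\pi^{A'}$, and $F\subseteq\Ab$ with
$|F|=\min\{\lceil D2^{nk}\rceil,|\Ab|\}$. Since $D2^{nk}\ge1/2$, we have
$|F|/(MD)\le4\cdot2^{n(k-r)}$. Also $|F|/D\ge2^{nk}$ unless $F=\Ab$.

Apply Lemma \ref{lem:oneshot} to $\rho_n\otimes\theta$, with
$\tilde\rho=\rho_n\otimes\theta$ and $\sigma$ the $n$-th tensor power of the
optimizer in $\Hu_\beta(A|BR)$. The ancilla and its purification multiply
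$f_\alpha$ by $D^{\alpha-1}$ and $f_\beta$ by $D^{1-\beta}$. Hence
$\zeta\equiv\frac12\|\Upsilon-\pi^F\otimes\rho_n^{BR}\|_1$ satisfies
\[
\zeta\le\sqrt2\cdot2^{-n\frac{\alpha-1}{2}[k+\Hd_\alpha(A|RE)]}
+2\cdot2^{-n\frac{\beta-1}{\beta}[r-k+\Hu_\beta(A|BR)]}.
\]
With $\tau=\pi^F$ we get $\edis\le\zeta$ and $\erec\le2\zeta$, which proves
\eqref{eq:exp}.

(ii) Here $-H(A|BR)=H(A)$, so $r_\er(0)=H(A)$. Since $E$ is trivial and
$H(A|R)=-H(A|B)>0$, we can fix $\alpha\in(1,2]$ with
$e_0\equiv\frac{\alpha-1}2\Hd_\alpha(A|R)>0$. Let
$r_1=\min\{H_{2/3}(A),H(A)+2e_0\}$, which exceeds $H(A)$. For $H(A)<r<r_1$,
the right side of \eqref{eq:exact} is at most $(r-H(A))/2<e_0$. It is therefore
achieved by \eqref{eq:exp} with $k=a=0$ and $1/\beta+1/\gamma=2$.

Conversely, any erasure protocol has
$\erec+\edis\ge\frac12\|\Upsilon-\tau\otimes\rho_n^{BR}\|_1$, and
$\rank\Upsilon\le2^{nr}$. The state $\tau\otimes\rho_n^{BR}$ is a mixture of
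states with the spectrum of $\rho_n^A$. So the error is at least the weight of
$\rho_n^A$ outside its $\lfloor2^{nr}\rfloor$ largest eigenvalues. This is the
optimal error of classical fixed-length source coding. For
$H(A)<r<\log\rank\rho^A$, its exponent is
$\sup_{0<\gamma\le1}\frac{1-\gamma}\gamma[r-H_\gamma(A)]$ \cite{csiszar-korner}.
The terms with $\gamma<2/3$ are negative because $r<H_{2/3}(A)$.
\end{proof}

The converse for deconstruction needs two more lemmas. For a positive operator
$W$ on $\Ab B^nR^n$, define
\[
\nu(W)\equiv\max_{\cE}\tr W\cE(\rho_n^{BR}),
\]
where the maximum is over cptp maps $\cE^{B^n\to\Ab B^n}$. Note that $\nu$ is
subadditive and positively homogeneous. The first lemma says that no such map
can take $\rho_n^{BR}$ to a state that has low rank and still passes a certain
test for $\rho_n^{BR}$.

\begin{lemma}
\label{lem:test}
Let $h<H(BR)-H(N|C)$. There are operators $0\le T\le\eye$ on $B^nR^n$ and an
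exponentially small $\eta$ such that
\[
\tr(\eye-T)\rho_n^{BR}\le\eta\qquad\text{and}\qquad\nu(TPT)\le\eta
\]
for every system $\Ab$ and every projector $P$ on $\Ab B^nR^n$ of rank at most
$2^{nh}$.
\end{lemma}

\begin{proof}
In \eqref{eq:ki}, write $\rho_j=\sum_l\lambda_{jl}\proj{e_{jl}}$ with
$\lambda_{jl}>0$. For $z=(j,l)$, put
\[
q(z)=p_j\lambda_{jl},\qquad\rho_z=\omega_j\otimes\proj{e_{jl}},\qquad
P_z=\eye^{N_j}\otimes\proj{e_{jl}} .
\]
The $P_z$ are mutually orthogonal projectors, and $H(q)=H(BR)-H(N|C)$. Define
\[
\xi^{ZBR}\equiv\sum_zq(z)\proj z\otimes\rho_z,\qquad
\Delta^{ZBR}\equiv\eye-\sum_z\proj z\otimes P_z .
\]
Then $\xi^{BR}=\rho^{BR}$. With $h_2$ the binary entropy, fix
$\delta\in(0,1/6)$ such that
\begin{equation}
\label{eq:delta}
h+\delta+h_2(3\delta)+3\delta\log|Z|<H(q).
\end{equation}

\emph{Step 1: a witness for one copy.} For a cptp map $\cN$ on $B$ and a
Hermitian $X$ on $BR$, consider
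\[
g(\cN,X)=\tr\Delta\,\cN(\xi)+\tr X\big[\cN(\rho^{BR})-\rho^{BR}\big].
\]
If $\cN$ does not fix $\rho^{BR}$, then $\inf_Xg=-\infty$. If it does, the
Koashi--Imoto theorem shows that $\cN(\rho_z)$ is supported on $P_z$, so $g=0$.
The function $g$ is affine in each argument, and the cptp maps form a compact
convex set. The minimax theorem therefore gives $\inf_X\max_\cN g=0$. Adding a
multiple of $\eye$ to $X$ does not change $g$, so there is an $X$ with
\begin{equation}
\label{eq:witness}
\tr X\rho^{BR}=0,\qquad\tr(\Delta+X)\,\cN(\xi)\le\delta\quad\text{for all }\cN .
\end{equation}

\emph{Step 2: many copies.} For $Y\ge0$ on $ZBR$, let
$v(Y)=\max_\cN\tr Y\cN(\xi)$. We claim that every cptp map $\cN_n$ on $B^n$
satisfies
\begin{equation}
\label{eq:mult}
\tr Y^{\otimes n}\cN_n(\xi^{\otimes n})\le v(Y)^n .
\end{equation}
Indeed, $\tr Y\cN(\xi)=\tr\widehat YJ_\cN$, where $J_\cN$ is the Choi matrix
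and $\widehat Y$ acts on the input and output copies of $B$. We have
$\widehat Y\ge0$, since this expression is nonnegative for every completely
positive $\cN$. By semidefinite duality, there is an operator $\Omega$ on the
input with $\widehat Y\le\Omega\otimes\eye$ and $\tr\Omega=v(Y)$. The left side
of \eqref{eq:mult} equals $\tr\widehat Y^{\otimes n}J_{\cN_n}$, which is at
most $\tr(\Omega^{\otimes n}\otimes\eye)J_{\cN_n}=v(Y)^n$.

For $w=\lambda+is$ with $0<\lambda\le1$ and $s\in\mathbb R$, take
$Y_w=e^{\bar wX}e^{2\lambda\Delta}e^{wX}$. There is a constant $b\ge1$,
independent of $w$, such that
\[
Y_w\le(1+b|w|^2)\eye+2\lambda(\Delta+X).
\]
This follows from Taylor's theorem for $|w|\le1$, and from
$\|Y_w\|\le e^{2+2\|X\|}$ for $|w|>1$. By \eqref{eq:witness},
$v(Y_w)\le e^{2\lambda\delta+b|w|^2}$.

Let $X_n$ and $\Delta_n$ be the sums of $X$ and $\Delta$ over the $n$ copies.
Fix any cptp map $\cE^{B^n\to\Ab B^n}$, and let the vector $\phi$ purify
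$\cE(\xi^{\otimes n})$. Applying \eqref{eq:mult} to $\tr_{\Ab}\circ\,\cE$ gives
\begin{equation}
\label{eq:mgf}
\big\|e^{\lambda\Delta_n}e^{wX_n}\phi\big\|\le e^{n\lambda\delta+nb|w|^2/2}.
\end{equation}

\emph{Step 3: the test.} The operators $X_n$ and $\Delta_n$ need not commute,
so we use a smooth threshold. Let $\mathsf N$ be the standard normal
distribution function and put
\[
T\equiv\mathsf N\Big(\frac{X_n+n\delta}{\sqrt{2bn}}\Big)
=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{bnw^2}}{w}\,e^{w(X_n+n\delta)}\,ds .
\]
The second expression is the inversion formula for the two-sided Laplace
transform of $\mathsf N$. In the state $\rho_n^{BR}$, $X_n$ is a sum of
independent bounded variables with mean zero. Hoeffding's inequality and the
Gaussian tail bound show that $\tr(\eye-T)\rho_n^{BR}$ is exponentially small.

By \eqref{eq:mgf} and $|e^{bnw^2}|=e^{bn(\lambda^2-s^2)}$,
\[
\big\|e^{\lambda\Delta_n}T\phi\big\|
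\le\frac{e^{2n\lambda\delta+3bn\lambda^2/2}}{2\pi\lambda}\int_{-\infty}^\infty e^{-bns^2/2}\,ds
=\frac{e^{2n\lambda\delta+3bn\lambda^2/2}}{\lambda\sqrt{2\pi bn}} .
\]
Choose $\lambda=\delta/(3b)$. The spectral projector $\{\Delta_n>3n\delta\}$
then satisfies
\begin{equation}
\label{eq:tail}
\big\|\{\Delta_n>3n\delta\}\,T\phi\big\|\le\lambda^{-1}e^{-n\lambda\delta/2}.
\end{equation}

\emph{Step 4: counting.} We have
$\{\Delta_n\le3n\delta\}=\sum_{z^n}\proj{z^n}\otimes\Gamma_{z^n}$. Here
$\Gamma_{z^n}$ projects onto the outcomes that differ from $z^n$ in at most
$3n\delta$ places, when $\{P_z\}_z\cup\{\eye-\sum_zP_z\}$ is measured on each
copy. Counting the strings $z^n$ that are this close to a given outcome gives
\[
\sum_{z^n}\Gamma_{z^n}\le2^{n[h_2(3\delta)+3\delta\log|Z|]}\,\eye .
\]
Let $\mathcal G$ be the set of $z^n$ with $q(z^n)\le2^{-n[H(q)-\delta]}$, and
let $\Gamma=\sum_{z^n\in\mathcal G}\proj{z^n}\otimes\Gamma_{z^n}$. Since $T$ is
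a contraction that does not act on $Z^n$,
\[
\|(\eye-\Gamma)T\phi\|^2\le q(\mathcal G^c)+\big\|\{\Delta_n>3n\delta\}\,T\phi\big\|^2 .
\]
This is exponentially small by Hoeffding's inequality and \eqref{eq:tail}.
Next, $T\cE(\rho_{z^n})T\le\eye$ gives
\[
\|P\Gamma T\phi\|^2
=\sum_{z^n\in\mathcal G}q(z^n)\tr P\,\Gamma_{z^n}T\cE(\rho_{z^n})T\,\Gamma_{z^n}
\le2^{-n[H(q)-\delta]}\sum_{z^n}\tr P\Gamma_{z^n},
\]
which is exponentially small by \eqref{eq:delta} and $\tr P\le2^{nh}$. Hence
$\tr TPT\cE(\rho_n^{BR})=\|PT\phi\|^2$ is exponentially small, uniformly in
$\Ab$, $\cE$ and $P$.
\end{proof}

In a protocol, $\cR$ acts on $\Upsilon^{B^nR^n}$ and not on $\rho_n^{BR}$.
Passing from one to the other by the triangle inequality would count $\edis$
twice. We avoid this loss by iterating the recovery map.

\begin{lemma}
\label{lem:iterate}
Consider any protocol and any $\eta\in(0,1]$. Suppose that an operator
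$0\le T\le\eye$ on $B^nR^n$ and a projector $P$ on $\Ab B^nR^n$ satisfy
\[
\tr(\eye-T)\rho_n^{BR}\le\eta,\qquad\tr(\eye-P)\Upsilon\le\eta,\qquad\nu(TP'T)\le\eta
\]
for all projectors $P'$ with $\rank P'\le\rank P$. Then
$\erec+\edis\ge1-9\eta^{1/4}$.
\end{lemma}

\begin{proof}
Let $m=\lceil\eta^{-1/4}\rceil$, and let $\cR^*$ be the adjoint of $\cR$. For
$W\ge0$ on $\Ab B^nR^n$, define $u(W)\equiv\tr\Upsilon(\eye+W)^{-1}\in[0,1]$.
Given $W$, put $K=(\eye+\cR^*(W))^{-1}$, which acts on $B^nR^n$. Let $P'$
project onto the range of $TKP$, and put
\[
W'\equiv\eye^{\Ab}\otimes\cR^*(W)+m\,TP'T .
\]
For any $\cE$, the map $\cR\circ\tr_{\Ab}\circ\,\cE$ is also admissible in the
definition of $\nu$. Therefore
\begin{equation}
\label{eq:nu}
\nu(W')\le\nu(W)+m\eta .
\end{equation}

We now bound $u(W')$. With $J=TP'$ we have $J^\dag KJ\le\eye$, and the Woodbury
identity gives
\[
(\eye+W')^{-1}=K-KJ\big(m^{-1}+J^\dag KJ\big)^{-1}J^\dag K
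\le K-\frac m{m+1}\,KTP'TK .
\]
Since $KTP'TK\le\eye$, it follows that
\begin{equation}
\label{eq:u1}
u(W')\le\tr\Upsilon K-\tr\Upsilon KTP'TK+1/m .
\end{equation}
The map $\cR^*$ is unital and positive, so Choi's inequality \cite{choi} gives
$K\le\cR^*\big((\eye+W)^{-1}\big)$. Hence
\begin{equation}
\label{eq:u2}
\tr\Upsilon K\le\tr\cR(\Upsilon^{B^nR^n})(\eye+W)^{-1}\le u(W)+\erec .
\end{equation}
Next, $(\eye-P')TKP=0$ implies $KT(\eye-P')TK\le\eye-P$. The operator $KT^2K$
lies between $0$ and $\eye$ and acts only on $B^nR^n$, so
\begin{equation}
\label{eq:u3}
\tr\Upsilon KTP'TK\ge\tr\Upsilon KT^2K-\eta\ge\tr\rho_n^{BR}KT^2K-\edis-\eta .
\end{equation}
Finally, $(\eye-T)^2\le\eye-T$, $(\eye-K)^2\le\cR^*(W)$ and
$\tr\rho_n^{BR}\cR^*(W)\le\nu(W)$. These give
$\|(\eye-TK)(\rho_n^{BR})^{1/2}\|_2\le\sqrt\eta+\sqrt{\nu(W)}$, and so
\begin{equation}
\label{eq:u4}
\tr\rho_n^{BR}KT^2K\ge1-2\sqrt\eta-2\sqrt{\nu(W)} .
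\end{equation}
Combining \eqref{eq:u1}--\eqref{eq:u4}, we get
\[
u(W')-u(W)\le\erec+\edis-1+1/m+3\sqrt\eta+2\sqrt{\nu(W)} .
\]
Start from $W=0$ and apply $W\mapsto W'$ a total of $m$ times. By
\eqref{eq:nu}, $\nu(W)\le m^2\eta$ throughout. The total change in $u$ is at
least $-1$, so
\[
\erec+\edis\ge1-2/m-(3+2m)\sqrt\eta\ge1-9\eta^{1/4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Achievability for conditional erasure.} If $r>r_\er(a)$, we can choose
$k$ with
\[
\max\{H(A|B),-a\}<k<r+H(A|BR).
\]
Since $H(A|RE)=-H(A|B)$, both exponents in \eqref{eq:exp} are positive for
$\alpha,\beta$ close to $1$.

\emph{Achievability for deconstruction.} If $H(A|B)+a\ge0$ or $H(N|C)=0$, then
$r_\dec(a)=r_\er(a)$ and we are done. Otherwise, for $r>r_\dec(a)$ we can
choose $\ell$ with
\begin{equation}
\label{eq:ell}
0<\ell<\min\{H(N|C),\,-H(A|B)-a\},\qquad r+a+\ell+H(A|BR)>0 .
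\end{equation}
We will split off from $B^n$ a nearly independent, maximally mixed system $L$
of about $n\ell$ qubits, and leave it maximally entangled with $A^n$.

Let $|L|=|B|^{\lfloor n\ell/\log|B|\rfloor}$. Then $|L|$ divides $|B|^n$, and
$2^{n\ell}/|B|\le|L|\le2^{n\ell}\le|A|^n$. By \eqref{eq:ki},
\[
\rho_n^{BR}=\bigoplus_{j^n}p_{j^n}\,\omega_{j^n}\otimes\rho_{j^n}.
\]
In each eigenspace of each $\omega_{j^n}$, select a subspace whose dimension is
the largest possible multiple of $|L|$. Let $\Pi$ be the projector on $B^n$
onto the sum of these subspaces, each tensored with its $Q_{j^n}$. It commutes
with $\rho_n^{BR}$. Factoring $L$ out of every selected subspace, and out of
the kernel of $\Pi$, gives $B^n\cong L\otimes\hat B$ with
\begin{equation}
\label{eq:split}
\Pi\rho_n^{BR}=\pi^L\otimes\sigma^{\hat BR^n},\qquad\tr\sigma\equiv1-\kappa .
\end{equation}
To bound $\kappa$, let $\omega(y|j)$ denote the eigenvalues of $\omega_j$, and
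fix $\ell'$ with $\ell<\ell'<H(N|C)$. Each $\omega_{j^n}$ has at most
$(n+1)^{|B|}$ eigenspaces, and fewer than $|L|$ dimensions are left out of
each. Therefore
\[
\kappa\le\Pr\Big\{\prod_{i=1}^n\omega(y_i|j_i)>2^{-n\ell'}\Big\}
+(n+1)^{|B|}\,2^{-n(\ell'-\ell)},
\]
where the pairs $(j_i,y_i)$ are independent with law $p_j\omega(y|j)$. By
Hoeffding's inequality, $\kappa$ is exponentially small.

Take $M=\lfloor2^{nr}\rfloor$, $|A'|=D=\lfloor2^{na}\rfloor$ and
$\theta=\pi^{A'}$. Since $|L|\le|\Ab|$, there is a pure state $\Phi^{\Ab L}$
with marginal $\pi^L$. Apply Lemma \ref{lem:oneshot} to $\rho_n\otimes\theta$
with $\Ab L$ in the role of $A$ and $\hat B$ in the role of $B$. Take $F$ to be
the span of $|\Phi\rangle$, $\tilde\rho=\Pi\cdot(\rho_n\otimes\theta)$, and
$\sigma$ as in \eqref{eq:split}. We bound the three terms of
\eqref{eq:oneshot} in turn.

For the first, any positive $X^{SL}$ satisfies
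$\tr(X^{SL})^\alpha\le|L|^{\alpha-1}\tr(X^S)^\alpha$. Indeed, purify $X$ with a
system $S'$. Twirling $L$ and using convexity gives
\[
\tr(X^S)^\alpha=\tr(X^{LS'})^\alpha\ge\tr(\pi^L\otimes X^{S'})^\alpha
=|L|^{1-\alpha}\tr(X^{SL})^\alpha .
\]
So moving $L$ to the first system increases $f_\alpha$ by a factor of at most
$|L|^{\alpha-1}$, and the first term is at most
\[
\sqrt2\cdot2^{-n\frac{\alpha-1}2[\Hd_\alpha(A|RE)-a-\ell]}.
\]
For the second, $\eye^L\otimes\sigma=|L|\,\Pi\rho_n^{BR}$, and $\Pi$ commutes
with $\rho_n^{BR}$. Compressing by $\Pi$ does not increase a Schatten norm, so
$f_\beta(\tilde\rho|\sigma)\le|L|^{1-\beta}f_\beta(\rho_n\otimes\theta|\rho_n^{BR})$.
The second term is thus at most
\[
\big(M|L|D\,2^{n\Hd_\beta(A|BR)}\big)^{-\frac{\beta-1}\beta}
\le2\sqrt{|B|}\cdot2^{-n\frac{\beta-1}\beta[r+a+\ell+\Hd_\beta(A|BR)]}.
\]
The third term is at most $2\sqrt\kappa$. By \eqref{eq:ell}, all three are
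exponentially small for $\alpha,\beta$ close to $1$. Hence so is
\[
\zeta\equiv\tfrac12\big\|\Upsilon-\Phi^{\Ab L}\otimes\tr_L\rho_n^{BR}\big\|_1 .
\]
Let $\cR$ discard $L$ and prepare $\Phi^{\Ab L}$. Then $\erec\le2\zeta$. The
states $\pi^L\otimes\tr_L\rho_n^{BR}$ and $\rho_n^{BR}$ both dominate
$\pi^L\otimes\sigma$, so $\edis\le\zeta+\kappa$.

\emph{Converse for $r<I(A;R|B)$, both tasks.} We use the fidelity method of
Leditzky, Wilde and Datta \cite{lwd}. For any protocol, let
$\chi=\cR(\rho_n^{BR})$ and $\mu=\cR(\rho_n^B)$. Then
\begin{equation}
\label{eq:triangle}
\erec+\edis\ge\tfrac12\|\Upsilon-\chi\|_1\ge1-\|\sqrt\Upsilon\sqrt\chi\|_1 .
\end{equation}
Let $\alpha>1$, $1/\alpha+1/\beta=2$ and $t=(\alpha-1)/\alpha=(1-\beta)/\beta$.
H\"older's inequality gives
\[
\|\sqrt\Upsilon\sqrt\chi\|_1^2
\le\|\sqrt\Upsilon\mu^{t/2}\|_{2\beta}^2\,\|\mu^{-t/2}\sqrt\chi\|_{2\alpha}^2
=f_\beta(\Upsilon|\mu)^{1/\beta}f_\alpha(\chi|\mu)^{1/\alpha}.
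\]
By monotonicity under $\cR$,
$f_\alpha(\chi|\mu)\le2^{n(1-\alpha)\Hd_\alpha(R|B)}$. Since $\beta<1$, the
function $X\mapsto\tr X^\beta$ is subadditive on positive operators, and so
\[
f_\beta(\Upsilon|\mu)\le M^{-\beta}\sum_if_\beta(\rho_n\otimes\theta\,|\,U_i^\dag\cdot\mu)
\le M^{1-\beta}\,2^{n(1-\beta)\Hu_\beta(R|AB)} .
\]
Thus
$\|\sqrt\Upsilon\sqrt\chi\|_1^2\le2^{-nt[\Hd_\alpha(R|B)-\Hu_\beta(R|AB)-r]}$.
As $\alpha\to1$, the bracket tends to $I(A;R|B)-r>0$.

\emph{The remaining converses.} Fix any $h>r+a+H(ABR)$. The state $\rho_n$ has
exponentially small weight outside a typical subspace of dimension at most
$2^{n(h-r-a)}$. Given a protocol, tensor this subspace with $A'$, and let $P$
project onto the span of its images under the $U_i$. Then
$\rank P\le2^{nh}$, and $\tr(\eye-P)\Upsilon$ is exponentially small, uniformly
over the protocols.

For conditional erasure with $r<-H(A|BR)-a$, we can take $h<H(BR)$. Fix
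$h'\in(h,H(BR))$. The eigenvalues of $\rho_n^{BR}$ above $2^{-nh'}$ have
exponentially small total weight, and the others contribute at most
$2^{-n(h'-h)}$ to $\tr P(\tau\otimes\rho_n^{BR})$. So $P$ distinguishes
$\Upsilon$ from $\chi=\tau\otimes\rho_n^{BR}$ with exponentially small error,
and the first inequality in \eqref{eq:triangle} applies.

For deconstruction with $r<-H(A|BR)-H(N|C)-a$, we can take $h<H(BR)-H(N|C)$.
By Lemma \ref{lem:test}, the hypotheses of Lemma \ref{lem:iterate} hold with an
exponentially small $\eta$ that does not depend on the protocol. Hence
$1-\varepsilon_n^\dec(r,a)\le9\eta^{1/4}$.
\end{proof}

\noindent{\bf Remarks}:
\begin{itemize}
\item With no ancilla, conditional erasure costs $I(A;R|B)$ if and only if
$H(A|B)\ge0$, and deconstruction does if and only if $H(A|B)\ge-H(N|C)$. The
two tasks have different costs exactly when $H(A|B)<0$ and $H(N|C)>0$. For the
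Bell pair above, $r_\er(0)=1$ and $r_\dec(0)=0$.

\item Three qubits suffice to show that deconstruction can need an ancilla.
For $0<x<1/2$, take the state
\[
\sqrt{1/2-x}\,|100\rangle+\sqrt{1/2}\,|010\rangle+\sqrt x\,|001\rangle
\]
on $ABR$. Since $B$ is a qubit and $\rho^{BR}$ is not a product state,
$H(N|C)=0$. Therefore
\[
r_\dec(0)=h_2(1/2-x),\qquad I(A;R|B)=h_2(1/2-x)+h_2(x)-1 .
\]
As $x\to0$, the cost tends to $1$ while $I(A;R|B)$ tends to $0$. At $x=0$ the
cost is $0$, so it is discontinuous in the state.

\item When the construction of \cite{sharma} can be carried out with
$\log|F|=nk\ge0$, the bound proved there has the exponent
\[
\min\Big\{\frac{\alpha-1}{4\alpha}\big[k+\Hu_\alpha(A|RE)\big],\;
\frac{\alpha-1}{2\alpha}\big[r-k+\Hu_\alpha(A|BR)\big]\Big\},
\]
where we have made the most favourable choice among the Petz and sandwiched
entropies. Take the orders $2-1/\alpha$ and $\alpha$ in \eqref{eq:exp}, and use
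$\Hd_{2-1/\alpha}\ge\Hu_\alpha$ \cite{tbh}. This gives at least twice that
exponent, with no polynomial prefactor.

\item We have not determined the exact error exponent outside the case in
Theorem \ref{thm:exp}(ii), the exact strong converse exponents, or the
behaviour at $r=r_*(a)$.
\end{itemize}

\end{document}
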